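\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Conjugate Gradient Regularization for Learning\\ with Convex Loss Functions}
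\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study learning in a reproducing kernel Hilbert space by the conjugate gradient method in its
expanding subspace form, in which each iterate minimizes the empirical risk over the span of the
earlier subgradients. The method has no step size, penalty or constraint. We prove that early
stopping makes it a regularization method for convex losses of polynomial growth, smooth or not,
under a balance condition on the risk that cannot be dropped. For the usual losses and standard
noise conditions, the rates equal the best ones known for Tikhonov regularization. The covering
numbers that control the sample error also control the number of iterations. For smooth losses and
mollified Lipschitz losses, this number is below the cube root of the known bounds for
(sub)gradient descent. A lower bound shows that no randomized algorithm can use fewer kernel matrix
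products, up to a constant factor.
\end{abstract}

\section{Introduction}

When an iterative solver is stopped before convergence, the number of iterations determines both
the complexity of the estimator and the cost of computing it. Two questions then arise. Is the
estimator as accurate as one defined by an explicit penalty? Could another method reach the same
accuracy in fewer iterations?

For the square loss, the classical fast method is conjugate gradients. Nemirovskii \cite{Nem86}
proved that it regularizes linear ill-posed problems when stopped early, see also \cite{Hanke}.
Optimal learning rates for its kernel versions were obtained in \cite{BK,LC}. This theory rests on
orthogonal polynomials, which are available only for quadratic objectives.

For other convex losses, the theory has been developed mainly for methods with controlled step
sizes. Lin, Rosasco and Zhou \cite{LRZ} proved finite sample bounds for the early stopped
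subgradient method and all convex losses of polynomial growth. They noted that their rates fall
short of those for Tikhonov regularization, and proposed sharper bounds and faster algorithms as
the next steps. Sharper bounds have since been obtained for gradient and stochastic gradient descent
\cite{WYW,LHT,SMR,PZTT}. Most recently, Sch\"olpple, Liu and Steinwart \cite{SLS} recovered the
Tikhonov rates for mirror descent with smooth losses and for the proximal point algorithm. The
common mechanism is that a step of these methods cannot move much farther from a good comparison
function. Conjugate gradient steps for a nonquadratic loss have no such property. To our knowledge,
no regularization theory exists for them.

This paper provides such a theory and answers both questions in the setting of \cite{LRZ}. There
are three results. First, the iterates remain, up to the stopping time, in a ball comparable to that
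of the Tikhonov solution, provided that the sublevel sets of the risk are roughly symmetric. This
gives the Tikhonov rates, and a weaker symmetry gives weaker polynomial rates. Second, the stopping
time is bounded in terms of the covering numbers of the hypothesis space. Thus capacity governs the
computational error as well as the sample error. Third, this bound is optimal among all algorithms
that access the kernel matrix through matrix--vector products. For example, in logistic regression
with the target in the hypothesis space, $m$ examples give excess risk $O(m^{-1/2})$ after
$O(m^{1/6})$ iterations. The corresponding bound for gradient descent is $O(m^{1/2})$ iterations.

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} contains the assumptions, the
main results and a comparison with earlier work. The computational error is estimated in
Section~\ref{sec:comp}. Section~\ref{sec:sample} treats the sample error and proves the upper
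bounds, and Section~\ref{sec:lower} proves the lower bounds.

\section{Learning Algorithm}\label{sec:alg}

\subsection{Problem Statement}

Let $\rho$ be a probability measure on $Z=X\times Y$, where $Y\subseteq\R$, and let
$\z=\{(x_j,y_j)\}_{j=1}^m$ be an independent sample from $\rho$. The loss
$V:Y\times\R\to\R_+$ is measurable and convex in its second argument, with left derivative $V'_-$.
The expected and empirical risks are
\[
\cE(f)=\int_Z V(y,f(x))\,d\rho,\qquad \cE_\z(f)=\frac1m\sum_{j=1}^m V(y_j,f(x_j)).
\]
We suppose that $\cE$ has a minimizer $f_\rho$ among measurable real functions, and write
\[
\cL(f)=\cE(f)-\cE(f_\rho),\qquad \cL_\z(f)=\cE_\z(f)-\cE_\z(f_\rho).
\]
The goal is to make the excess risk $\cL$ small. Estimators are taken from a separable reproducing
kernel Hilbert space $\HK$ with measurable kernel $K$, inner product $\la\cdot,\cdot\ra$ and norm
$\|\cdot\|$. We put $K_x=K(x,\cdot)$ and $B_R=\{f\in\HK:\|f\|\le R\}$.

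\subsection{Learning via Conjugate Gradients with Early Stopping}

Let $F=\cE_\z$. Starting from $\cV_1=\{0\}$, we choose for $t=1,2,\dots$
\begin{equation}\label{alg}
f_t\in\argmin_{f\in\cV_t}F(f),\qquad g_t\in\partial F(f_t)\cap\cV_t^\perp,\qquad
\cV_{t+1}=\cV_t+\R g_t .
\end{equation}
Since $F$ is convex and continuous, the optimality of $f_t$ implies that such a $g_t$ exists. It has
the form
\[
g_t=\frac1m\sum_{j=1}^m\xi_t^jK_{x_j},\qquad \xi_t^j\in\partial V(y_j,\cdot)(f_t(x_j)),
\]
and it is the gradient when the loss is differentiable. Given a threshold $\sigma>0$, we stop at
\begin{equation}\label{stop}
T=\min\{t:\Gamma_t\ge 1/\sigma\},\qquad \Gamma_t=\Big(\sum_{s=1}^t\|g_s\|^{-2}\Big)^{1/2},
\end{equation}
and return $f_T$. Here $\Gamma_t=\infty$ if $g_t=0$. The $g_t$ are mutually orthogonal, so
$T\le m+1$, and $1/\Gamma_t$ is the distance from the origin to the convex hull of
$g_1,\dots,g_t$. Our results hold for every choice allowed by \eqref{alg}. That the minima are
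attained up to time $T$ is part of their conclusions.

\begin{rem}[Partial least squares]
For the square loss, $\cV_t$ is a Krylov space and \eqref{alg} is the usual conjugate gradient
method, also known as kernel partial least squares \cite{RT}. Related extensions to generalized
linear models are used in applied statistics \cite{BVT}. In optimization, subspace minimization goes
back at least to \cite{NY}, and \eqref{alg} is the greedy first-order method of \cite{DT}.
\end{rem}

\subsection{Numerical Realization}

Iteration $t$ uses one product with the kernel matrix $\mathbf K=(K(x_i,x_j))_{i,j}$, namely
$p_t=\mathbf K\xi_t/m$. This is also what one subgradient step uses. The vector $p_t$ lists the values
of $g_t$ on the sample, and $\|g_t\|^2=\xi_t^\top p_t/m$. Then $f_{t+1}=\sum_{s\le t}w_sg_s$, where
\[
w\in\argmin_{w\in\R^t}\ \frac1m\sum_{j=1}^mV\Big(y_j,\sum_{s\le t}w_sp_s^j\Big),
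\]
and $\xi_{t+1}$ is a dual solution of this problem. The problem has $t$ unknowns and does not involve
the kernel. We assume that it is solved exactly, and we count only kernel products.

\section{Main Results with Discussions}\label{sec:main}

\subsection{Assumptions}

The first four assumptions are those of \cite{LRZ}. They concern growth, variance, approximation
and capacity.

\begin{as}\label{A1}
The quantities $\kappa=\sup_x\sqrt{K(x,x)}$, $\|f_\rho\|_\infty$ and $\sup_yV(y,0)$ are finite. For
some $q\ge0$, we have $|V'_-(y,a)|\le c_q(1+|a|^q)$ for all $y$ and $a$.
\end{as}

\begin{as}\label{A2}
For some $\tau\in[0,1]$, all $R\ge1$ and all $f\in B_R$,
\[
\int_Z\big(V(y,f(x))-V(y,f_\rho(x))\big)^2d\rho\le c_\tau R^{2+q-\tau}\cL(f)^\tau .
\]
\end{as}

\begin{as}\label{A3}
For some $\beta\in(0,1]$, $c_\beta\ge1$ and all $\lambda>0$,
\[
\mathcal D(\lambda):=\min_{f\in\HK}\{\cL(f)+\lambda\|f\|^2\}\le c_\beta\lambda^\beta .
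\]
\end{as}

\begin{as}\label{A4}
Let $\cN(r)$ be the least number of balls of radius $r$ that cover $B_1$ in the empirical metric
$d_{2,\z}(f,g)=(\frac1m\sum_j(f(x_j)-g(x_j))^2)^{1/2}$. For some $\zeta\in(0,2)$ and all $r>0$, we
have $\E\log\cN(r)\le c_\zeta r^{-\zeta}$.
\end{as}

The last assumption says that reversing or enlarging an error does not increase its cost too much.
For $k\in\R$ we write $f^{[k]}=f_\rho+k(f-f_\rho)$.

\begin{as}[Balance]\label{A5}
For some $\omega\in[0,1]$, $c_\omega\ge1$, all bounded measurable $f$ and $k\in\{-2,4\}$,
\[
\cL(f^{[k]})\le c_\omega\big(\cL(f)+\cL(f)^{1-\omega}\big),
\]
with the convention $0^0=1$.
\end{as}

With $\omega=1$ this holds whenever the risk has exact growth, that is,
$\cE(f)\ge c\int|f|^{q+1}d\rho-C$. Indeed, Assumption~\ref{A1} gives
$\cL(f^{[k]})\le C(1+\int|f|^{q+1}d\rho)$. This covers the absolute, pinball, Huber and
insensitive losses for every distribution with bounded outputs. The sharp results need $\omega=0$.

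\begin{ex}\label{exa}
Suppose that the conditional excess risk of the prediction $f_\rho(x)\pm t$, $t\ge0$, lies between
two fixed multiples of a function $\psi_x(t)$ with $\psi_x(2t)\le C\psi_x(t)$. Then $\omega=0$. This
is the case for the following losses.
\begin{enumerate}
\item The $p$-losses $|y-a|^p$, $1<p<\infty$, for every distribution with bounded outputs. Here
$\psi_x(t)=t^2\,\E[(|y-f_\rho(x)|+t)^{p-2}\mid x]$.
\item The logistic loss, under Assumption~\ref{A1} alone. Here $\psi_x(t)=\min\{t^2,t\}$.
\item The absolute and pinball losses, if the conditional density of $y$ is bounded above and away
from zero within a fixed distance of $f_\rho(x)$. Again $\psi_x(t)=\min\{t^2,t\}$.
\item The hinge loss, if $\rho(1|x)$ is bounded away from $0$, $1/2$ and $1$. Here $\psi_x(t)=t$.
\end{enumerate}
\end{ex}

From now on, $c,C,C_0,\dots$ are positive constants that depend only on the constants and exponents
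in the hypotheses. We use the abbreviations
\[
D=2-\tau+\frac{\zeta\tau}{2},\qquad \mu=\frac{1-\beta}{2\beta}+\omega .
\]
Assumption~\ref{A4} holds only in expectation, and so do our bounds on $T$. We write $T\preceq B$ on
an event if, on that event, $T$ is at most a nonnegative random variable whose expectation is at most
$CB$.

\subsection{Finite Sample Bounds for General Convex Loss Functions}

Our first theorem shows that the iteration regularizes, without any smoothness of the loss.

\begin{thm}\label{thmA}
Let Assumptions \ref{A1}--\ref{A5} hold, and define $\alpha$ and $\gamma_0$ by
\[
\frac1\alpha=D+\mu\Big(D+q\Big(1+\frac\zeta2\Big)\Big),\qquad
\gamma_0=\frac{2\zeta}{2+\zeta}\Big(\frac{1+\beta}{2\beta}+q\mu\Big).
\]
There is $C_0$ with the following property. Let $0<\delta<1$, and choose $\epsilon$ and $\sigma$ with
\begin{equation}\label{choice}
\Big(\frac{C_0\log(2/\delta)}{m}\Big)^{\alpha}\le\epsilon\le1,\qquad
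\sigma=\big(\epsilon^{1+\beta}/c_\beta\big)^{\frac1{2\beta}} .
\end{equation}
Then, with confidence $1-\delta$, the iterates $f_1,\dots,f_T$ exist and
\[
\cE(f_T)-\cE(f_\rho)\le16\epsilon,\qquad T\preceq\epsilon^{-\gamma_0}.
\]
\end{thm}

For Lipschitz losses with $\omega=0$ the threshold need not depend on $\beta$. The method then adapts
to the approximation error without validation data.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{A5} hold with $q=\omega=0$, and let
$\sigma=(C_0\log(2/\delta)/m)^{1/D}$ with $C_0$ large enough. For each $u\in\HK$ such that
$\cL(u)+\sigma(1+\|u\|)\le1$, with confidence $1-\delta$,
\[
\cL(f_T)\le16\big\{\cL(u)+\sigma(1+\|u\|)\big\}.
\]
\end{corollary}

The best bounds for Tikhonov regularization are stated for clipped estimators
\cite[Chapter~7]{SC}, so we give a clipped version too. Let $\bar f=\max\{-M,\min\{f,M\}\}$.

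\begin{thm}\label{thmB}
Let Assumptions \ref{A1} and \ref{A3}--\ref{A5} hold. Suppose that for some
$M\ge\max\{1,\|f_\rho\|_\infty\}$, $c'_q>0$ and $\tau\in[0,1]$,
\begin{align}
\sign(a)V'_-(y,a)&\ge c'_q|a|^q &&\text{whenever } |a|>M,\label{exact}\\
\int_Z\big(V(y,f(x))-V(y,f_\rho(x))\big)^2d\rho&\le c_\tau\cL(f)^\tau
&&\text{whenever } \|f\|_\infty\le7M.\label{varclip}
\end{align}
Then Theorem~\ref{thmA} holds with $\cE(\bar f_T)$ in place of $\cE(f_T)$ and with $\alpha$ replaced by
$\alpha'$, where
\[
\frac1{\alpha'}=\max\Big\{1+(q+1)\frac{1-\beta}{2\beta},\ D+\mu\zeta\Big\}.
\]
\end{thm}

Condition \eqref{exact} holds for all the regression losses mentioned above. The logistic loss
satisfies it after one adds a smooth, even, convex function of $a$ that vanishes for
$|a|\le\|f_\rho\|_\infty+1$ and has slope $2$ for large $a$. This leaves $f_\rho$ unchanged and changes
$\cL$ by at most a constant factor.

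\subsection{The Optimal Number of Iterations for Smooth and Mollified Losses}

Suppose now that for some $\nu\in[0,1]$ and $L_\nu\ge1$,
\begin{equation}\label{holder}
|V'_-(y,a)-V'_-(y,b)|\le L_\nu|a-b|^\nu\qquad\text{for all } y\in Y,\ a\ne b .
\end{equation}
Every Lipschitz loss satisfies this with $\nu=0$. If $\nu=1$ we put $\widetilde V=V$. Otherwise,
following the smoothing idea of \cite{Nes}, we put
\begin{equation}\label{moll}
\widetilde V(y,a)=\frac1{2h}\int_{-h}^hV(y,a+t)\,dt,\qquad h=(\epsilon/L_\nu)^{\frac1{1+\nu}} .
\end{equation}

\begin{thm}\label{thmC}
Assume \eqref{holder}, and run \eqref{alg}--\eqref{stop} with $F$ equal to the empirical risk of
$\widetilde V$. Then Theorems \ref{thmA} and \ref{thmB} remain true, with the risk still measured by
$V$, and with
\begin{equation}\label{gamma}
T\preceq\epsilon^{-\gamma},\qquad
\gamma=\frac{\zeta}{1+\zeta}\Big(\frac{1-\beta}{2\beta}+\frac1{1+\nu}\Big).
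\end{equation}
\end{thm}

The exponent $\gamma$ cannot be improved. An \emph{algorithm with $n$ products} knows the sample, and
even $\rho$, but not $K$. It chooses $\xi_1,\dots,\xi_n\in\R^m$ adaptively, possibly at random, and
receives the vectors $\mathbf K\xi_t$. It then outputs a predictor
\[
x\mapsto\Psi(g_1(x),\dots,g_n(x)),\qquad g_t=\frac1m\sum_j\xi_t^jK_{x_j},
\]
where $\Psi$ is a measurable function of its choice. All other computation is free. Any kernel
expansion, clipped or not, has this form at the cost of one more product.

We say that a Lipschitz loss with $\sup_yV(y,0)<\infty$ \emph{has order $\nu$} if for each
$b\in[-1,1]$ there is a law $Q_b$ on $Y$ such that, uniformly in $a\in\R$ and $b$,
\begin{equation}\label{order}
c\,\psi(a-b)\le\int_Y\big(V(y,a)-V(y,b)\big)\,dQ_b\le C\psi(a-b),\qquad
\psi(t)=\min\{|t|^{1+\nu},|t|\}.
\end{equation}
The absolute and pinball losses on $Y=[-1,1]$ have order $0$. The Huber and logistic losses have
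order $1$. Each of them satisfies \eqref{holder} with the same $\nu$.

\begin{thm}\label{thmD}
Let $V$ have order $\nu\in[0,1]$, and let $\beta\in(0,1]$, $\zeta\in(0,2)$, $\tau\in[0,1]$. For all
sufficiently small $\epsilon$, all $m$, and every algorithm with at most $c\,\epsilon^{-\gamma}$
products, there is a problem $(X,\rho,K)$ on which its excess risk is at least $\epsilon$ with
probability at least $1/2$. The problem satisfies Assumptions \ref{A1}--\ref{A5} with $q=\omega=0$ and
with constants depending only on $V,\beta,\zeta,\tau$. The same holds for the hinge loss, with $\nu=0$,
for algorithms whose output lies in the span of the $g_t$.
\end{thm}

\subsection{Classification and the Role of the Balance Condition}

Let $Y=\{\pm1\}$, and let $\rho(1|x)$ be bounded away from $0$, $1/2$ and $1$. The loss $|1-ya|$ agrees
with the hinge loss on $[-1,1]$, and both excess risks are comparable to $\int|f-f_\rho|\,d\rho$. Hence
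Theorems \ref{thmB} and \ref{thmC} apply to it with $M=\tau=1$ and $q=\omega=\nu=0$. By the comparison
inequality of \cite{Zhang}, the excess misclassification error of $\sign(f_T)$ is then of order
$m^{-\alpha'}$ with
\[
\alpha'=\min\Big\{\frac{2\beta}{1+\beta},\ \frac{2\beta}{2\beta+\zeta}\Big\}.
\]
This is the known rate for support vector machines under these assumptions.

For noiseless labels the hinge risk is flat on one side of its minimizer, and the method can fail.

\begin{pro}\label{fail}
For the hinge loss and each $m\ge4$ there is a problem satisfying Assumptions \ref{A1}--\ref{A4},
with $\beta=\tau=1$ and constants independent of $m$, on which, with probability at least $1/8$,
every iterate of \eqref{alg} has excess risk at least $1$.
\end{pro}

Thus Assumption~\ref{A5} cannot be dropped. When it fails, a norm constraint restores all our bounds.

\begin{pro}\label{ball}
In \eqref{alg}, minimize over $\cV_t\cap B_{\epsilon/\sigma}$, and let $g_t$ be the component orthogonal
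to $\cV_t$ of a subgradient that certifies the optimality of $f_t$. Then Theorems \ref{thmA},
\ref{thmB} and \ref{thmC} hold without Assumption~\ref{A5}, with the exponents given by $\omega=0$.
\end{pro}

\subsection{Comparison with Other Learning Algorithms}

The best exponent proved in \cite{LRZ} for the subgradient method is the exponent $\alpha$ of
Theorem~\ref{thmA} with $\mu$ replaced by $1/(2\beta)$. Ours is larger whenever $\omega<1/2$. For
$q=\omega=\tau=0$ it is $\beta/(\beta+1)$ instead of $\beta/(2\beta+1)$. For $q=\omega=0$,
Theorem~\ref{thmB} gives
\[
\alpha'=\min\Big\{\frac{2\beta}{\beta+1},\ \frac{\beta}{(2-\zeta/2-\tau+\tau\zeta/2)\beta+\zeta/2}\Big\},
\]
which is exactly the Tikhonov exponent from \cite{SC} that serves as the benchmark in \cite{LRZ}.

For accuracy $\epsilon$, the stopping times in \cite{LRZ} are $\epsilon^{-2/\beta}$ for Lipschitz
losses and $\epsilon^{-1/\beta}$ for smooth losses, whatever the capacity. In both cases $\gamma$ is
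less than one third of the exponent, and it tends to zero with $\zeta$. The following table takes
$\beta=1$ and $q=\tau=\omega=0$, in the least favorable limit $\zeta\to2$.
\begin{center}
\begin{tabular}{llcc}
Method & Loss & Excess risk & Iterations\\ \hline
Subgradient method \cite{LRZ} & nonsmooth & $m^{-1/3}$ & $m^{2/3}$\\
Theorem~\ref{thmA} & nonsmooth & $m^{-1/2}$ & $m^{1/2}$\\
Theorem~\ref{thmC} & nonsmooth, mollified & $m^{-1/2}$ & $m^{1/3}$\\ \hline
Gradient descent \cite{LRZ} & smooth & $m^{-1/3}$ & $m^{1/3}$\\
Gradient descent \cite{SMR,SLS} & smooth & $m^{-1/2}$ & $m^{1/2}$\\
Theorem~\ref{thmC} & smooth & $m^{-1/2}$ & $m^{1/6}$
\end{tabular}
\end{center}

The computational estimates have several antecedents in optimization. The rates $t^{-1/2}$ and
$t^{-2}$ for \eqref{alg}, which do not use capacity, are in \cite{DT}. For quadratics, the gain from
spectral decay is classical \cite{Winther}, and the exponent \eqref{gamma} with $\nu=1$ agrees with the
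conjugate gradient rate in \cite{VY}. Gains of this type are known for norm constrained games under
Frobenius or Schatten norm bounds, up to logarithms \cite{KOS}, and for Lipschitz minimization over
sets such as Sobolev balls \cite{BGMM}. Those two works impose an explicit constraint and do not
concern regularization by stopping. Our use of volumes follows an idea from the analysis of greedy
algorithms \cite{LS}. The lower bound uses the Wishart decomposition of \cite{BHSW}; see \cite{DEM} for
sharp lower bounds for linear systems. The use of symmetry is reminiscent of Bruck's convergence
theorem for even convex functions \cite{Bruck}.

\subsection{Error Decomposition}

For a reference function $u\in\HK$ we have, as in \cite{LRZ},
\[
\cL(f_T)=\big\{\cE_\z(f_T)-\cE_\z(u)\big\}
+\big\{\cL(f_T)-\cL_\z(f_T)+\cL_\z(u)-\cL(u)\big\}+\cL(u).
\]
The three terms are the computational, sample and approximation errors. The stopping rule makes the
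first at most $\sigma\|u\|$. The second needs a bound on $\|f_T\|$, and this is the main point.

The subgradients are orthogonal, and the current sublevel set of $F$ lies in the orthant
$\{f:\la g_s,f\ra\le0\text{ for all }s<t\}$. Suppose that an orthant contains both $f_t$ and its
partial reflection $u-\vartheta(f_t-u)$ through $u$. Then each coordinate of $f_t$ is, in absolute
value, at most $1+1/\vartheta$ times that of $u$. The balance condition supplies such a reflection, up
to an error that the stopping rule absorbs.

\section{Computational Error}\label{sec:comp}

This section is deterministic, and $F$ is the empirical risk of an arbitrary convex loss.

\subsection{Computational Error for the Last Iterate}

The values $F(f_t)$ are nonincreasing. Since $\la g_s,f_s\ra=0$, convexity gives
\begin{equation}\label{basic}
\la g_s,u\ra\le F(u)-F(f_s),\qquad u\in\HK .
\end{equation}

\begin{lemma}\label{cert}
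For all $t\le T$ and $u\in\HK$, we have $F(f_t)\le F(u)+\|u\|/\Gamma_t$.
\end{lemma}

\begin{proof}
If $g_t=0$, this is \eqref{basic}. Otherwise, average \eqref{basic} over $s\le t$ with the weights
$\|g_s\|^{-2}\Gamma_t^{-2}$, and use $F(f_s)\ge F(f_t)$. By orthogonality, the weighted average of the
$g_s$ has norm $1/\Gamma_t$.
\end{proof}

\subsection{Bounds on Iterates}

\begin{pro}\label{reflect}
Let $R>0$, $u\in B_R$ and $\vartheta\in(0,1]$. Suppose that
\begin{equation}\label{refl}
F\big((1+\vartheta)u-\vartheta f\big)\le F(f)+\sigma R\qquad\text{for all } f\in B_{4R/\vartheta}.
\end{equation}
Then $f_1,\dots,f_T$ exist and belong to $B_{3R/\vartheta}$.
\end{pro}

\begin{proof}
We have $f_1=0$. Suppose that $f_1,\dots,f_{t-1}$ exist and lie in $B_{3R/\vartheta}$, and that
$\Gamma_{t-1}<1/\sigma$. Let
\[
\mathcal S=\{f\in\cV_t:F(f)\le F(f_{t-1})\},
\]
and take $f\in\mathcal S\cap B_{4R/\vartheta}$. For $s<t$ we have $F(f)\le F(f_s)$, so \eqref{basic} and
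\eqref{refl} give
\[
\la g_s,f\ra\le0,\qquad \la g_s,(1+\vartheta)u-\vartheta f\ra\le\sigma R .
\]
Therefore $\vartheta|\la g_s,f\ra|\le2|\la g_s,u\ra|+\sigma R$. The vectors $g_s/\|g_s\|$, $s<t$, form an
orthonormal basis of $\cV_t$. Dividing by $\|g_s\|$ and taking the Euclidean norm over $s<t$, we obtain
\[
\vartheta\|f\|\le2\|u\|+\sigma R\,\Gamma_{t-1}\le3R .
\]
Thus $\mathcal S$ has no point with norm in $(3R/\vartheta,4R/\vartheta]$. It is convex and contains
$f_{t-1}$, so $\mathcal S\subseteq B_{3R/\vartheta}$. In particular $\mathcal S$ is compact. Hence the
minimum of $F$ over $\cV_t$ is attained, and every minimizer lies in $B_{3R/\vartheta}$.
\end{proof}

\subsection{The Number of Iterations}

Equip $\R^m$ with the inner product $\la\xi,\xi'\ra_m=\xi^\top\xi'/m$ and its norm $\|\cdot\|_m$. Let
$Sf=(f(x_j))_j$, so that $S^*\xi=\frac1m\sum_j\xi^jK_{x_j}$.

\begin{lemma}\label{volume}
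Let $e_1,\dots,e_n\in\HK$ be orthonormal, and let $b_1,\dots,b_n\in\R^m$ satisfy
$\la S^*b_i,e_k\ra=0$ for $k>i$. If $n\ge\log\cN(r)$, then
\[
\prod_{i=1}^n|\la S^*b_i,e_i\ra|^{2/n}\le\frac{\mathrm e^2r^2}{n}\sum_{i=1}^n\|b_i\|_m^2 .
\]
\end{lemma}

\begin{proof}
Let $J$ be the $n$-dimensional volume of the parallelepiped spanned by $Se_1,\dots,Se_n$. The image
under $S$ of the unit ball of $\mathrm{span}\{e_k\}$ has $J$ times the volume of the $n$-dimensional
unit ball. It is covered by $\cN(r)$ balls of radius $r$, so $J\le r^n\cN(r)\le(\mathrm er)^n$. By
triangularity and Hadamard's inequality,
\[
\prod_i|\la S^*b_i,e_i\ra|=\big|\det\big(\la b_i,Se_k\ra_m\big)_{i,k}\big|\le J\prod_i\|b_i\|_m .
\]
The inequality of arithmetic and geometric means completes the proof.
\end{proof}

\begin{lemma}\label{count0}
If $\|\xi_t\|_m\le G$ for all $t<T$, then $T\le1+\log\cN(r)+(\mathrm eGr/\sigma)^2$ for every $r>0$.
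\end{lemma}

\begin{proof}
Let $n=T-1$. We may assume $n>\log\cN(r)$. Lemma~\ref{volume} with $b_i=\xi_i$ and $e_i=g_i/\|g_i\|$
gives
\[
\sigma^{-2}>\Gamma_n^2\ge n\prod_{i\le n}\|g_i\|^{-2/n}\ge n(\mathrm eGr)^{-2}.\qedhere
\]
\end{proof}

For smooth losses we apply Lemma~\ref{volume} to the increments of $\xi_t$, which are much shorter.

\begin{lemma}\label{count1}
Suppose that the derivative of the loss is $L$-Lipschitz, that $LR\ge\|g_1\|$, and that some $u\in B_R$
satisfies $F(u)\le F(f_T)+\sigma R$. Put $A_k=(LR/(2^k\sigma))^{1/2}$. Then
\[
T\le1+\sum_{k\ge0:\ A_k\ge1}\Big\{9A_k^{\frac\zeta{1+\zeta}}+\log\cN\Big(A_k^{-\frac1{1+\zeta}}\Big)\Big\}.
\]
Under Assumption~\ref{A4}, the right side has expectation at most
$1+C(LR/\sigma)^{\zeta/(2+2\zeta)}$.
\end{lemma}

\begin{proof}
A convex function $\phi$ with $L$-Lipschitz derivative satisfies
\[
\phi(a)-\phi(b)-\phi'(b)(a-b)\ge\frac{(\phi'(a)-\phi'(b))^2}{2L}.
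\]
We average this over the sample. Since $\la S^*\xi_t,f_{t-1}-f_t\ra\ge0$ by the optimality of $f_t$,
\begin{equation}\label{coco}
\|\xi_t-\xi_{t-1}\|_m^2\le2L\big(F(f_{t-1})-F(f_t)\big).
\end{equation}
Split $\{1,\dots,T-1\}$ into the intervals $I_k=\{t:2^{-k-1}\le\sigma\Gamma_t<2^{-k}\}$, $k\ge0$. Suppose
that $I_k=\{a,\dots,a+n\}$ is nonempty. Then $\sigma/\|g_1\|<2^{-k}$, so $A_k\ge1$. By Lemma~\ref{cert},
\[
F(f_a)-F(f_{a+n})\le F(f_a)-F(u)+\sigma R\le R/\Gamma_a+\sigma R\le2^{k+2}\sigma R .
\]
Let $r=A_k^{-1/(1+\zeta)}$, and suppose that $n>\log\cN(r)$. Apply Lemma~\ref{volume} with
$b_i=\xi_{a+i}-\xi_{a+i-1}$ and $e_i=g_{a+i}/\|g_{a+i}\|$. The triangularity condition holds because
$S^*\xi_t\in\cV_{t+1}$, and $\la S^*b_i,e_i\ra=\|g_{a+i}\|$. Together with \eqref{coco} this gives
\[
\frac{1}{4^k\sigma^2}>\Gamma_{a+n}^2\ge n\prod_{i\le n}\|g_{a+i}\|^{-2/n}
\ge\frac{n^2}{\mathrm e^2r^2\,2^{k+3}L\sigma R}.
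\]
Hence $n\le8rA_k=8A_k^{\zeta/(1+\zeta)}$. In all cases
$|I_k|\le1+\log\cN(r)+8A_k^{\zeta/(1+\zeta)}$, and summing over $k$ proves the first claim. The second
follows by summing a geometric series.
\end{proof}

\section{Sample Error and Finite Sample Bounds}\label{sec:sample}

\subsection{Sample Errors}

We need a two-sided version of the localized inequality used in \cite{LRZ}. The proof uses
symmetrization, contraction, Dudley's entropy bound and Talagrand's inequality, for which see
\cite{BLM,Ver}. We write $\E_\z$ for the empirical mean.

\begin{lemma}\label{conc}
Let $\epsilon,v>0$ and $A\ge\sqrt v$. Let $\cG$ be a class of functions on $Z$, separable in the uniform
norm, such that each $g\in\cG$ satisfies
\[
\E g\ge0,\qquad\|g\|_\infty\le v/\epsilon,\qquad\E g^2\le v\max\{1,\E g/\epsilon\}.
\]
Suppose that its empirical covering numbers satisfy $\E\log\cN(\cG,r)\le(A/r)^\zeta$ for all $r>0$. If
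$m\ge CA^\zeta v^{1-\zeta/2}\epsilon^{-2}\log(2/\delta)$, with $C$ large enough in terms of $\zeta$, then
with confidence $1-\delta$,
\[
|\E_\z g-\E g|\le\tfrac12\E g+\epsilon\qquad\text{for all } g\in\cG .
\]
\end{lemma}

\begin{proof}
Put $\eta^2=A^\zeta v^{1-\zeta/2}/(m\epsilon^2)$, so that $v/(m\epsilon^2)\le\eta^2\le1$. For $k\ge0$ let
$\cG_k=\{g\in\cG:\E g\le2^k\epsilon\}$. With independent random signs $\varepsilon_j$, define
\[
a_k=\frac{1}{2^k\epsilon}\,\E\sup_{g\in\cG_k}\Big|\frac1m\sum_j\varepsilon_jg(x_j,y_j)\Big|,\qquad
\hat s_k^2=\sup_{g\in\cG_k}\E_\z g^2,\qquad s_k^2=\E\hat s_k^2 .
\]
Symmetrization and contraction give $s_k^2\le2^kv(1+8a_k)$. By the Cauchy--Schwarz and Markov
inequalities,
\[
\E\int_0^{\hat s_k}\sqrt{\log\cN(\cG,r)}\,dr\le\int_0^\infty(A/r)^{\zeta/2}\min\{1,s_k/r\}\,dr
\le CA^{\zeta/2}s_k^{1-\zeta/2}.
\]
Dudley's bound now yields
\[
a_k\le\frac{C\big(s_k+A^{\zeta/2}s_k^{1-\zeta/2}\big)}{2^k\epsilon\sqrt m}
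\le C\eta2^{-k/2}(1+8a_k)^{1/2},
\]
and therefore $a_k\le C\eta2^{-k/2}$. Let $U=\sup_{g\in\cG}|\E_\z g-\E g|/\max\{\E g,\epsilon\}$. Splitting
$\cG$ according to the size of $\E g$ and symmetrizing, we get $\E U\le4\sum_ka_k\le C\eta$. The
functions $g/\max\{\E g,\epsilon\}$ have uniform norm and variance at most $v/\epsilon^2\le m\eta^2$. By
Talagrand's inequality, with confidence $1-\delta$,
\[
U\le2\E U+C\Big(\eta\sqrt{\log(2/\delta)}+\eta^2\log(2/\delta)\Big)\le\tfrac12 .\qedhere
\]
\end{proof}

We next transfer the balance condition to the sample. Fix
\begin{equation}\label{ref}
0<\epsilon\le1,\qquad R_0\ge1,\qquad u\in B_{R_0}\text{ with }\cL(u)\le\epsilon,\qquad R=11R_0 .
\end{equation}
We treat two cases together, and neither uses Assumption~\ref{A3}. In the \emph{unclipped case} we
make the other assumptions of Theorem~\ref{thmA} and set
\[
\hat f=f,\qquad m_0=(R_0\epsilon^{-\omega})^{D+q(1+\zeta/2)}\epsilon^{-D}.
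\]
In the \emph{clipped case} we make the other assumptions of Theorem~\ref{thmB} and set
\[
\hat f=\bar f,\qquad m_0=(R_0\epsilon^{-\omega})^\zeta\epsilon^{-D}+R_0^{q+1}\epsilon^{-1}.
\]

\begin{lemma}\label{event}
There are constants $c\le1$ and $C$ such that the following holds for $\vartheta=c\,\epsilon^\omega$ and
$m\ge Cm_0\log(2/\delta)$. With confidence $1-\delta$, for all $f\in B_{4R/\vartheta}$,
\begin{gather}
\cL_\z(u)\le5\epsilon,\qquad\cL_\z(f)\ge\tfrac12\cL(\hat f)-\epsilon,\label{ev1}\\
\cL_\z\big((1+\vartheta)u-\vartheta f\big)\le\cL_\z(f)+10\epsilon.\label{ev2}
\end{gather}
\end{lemma}

\begin{proof}
The reflected function is a convex combination:
\begin{equation}\label{combo}
f^*:=(1+\vartheta)u-\vartheta f=(1-\vartheta)u+\tfrac\vartheta2u^{[4]}+\tfrac\vartheta2f^{[-2]} .
\end{equation}
Since $t^{1-\omega}\le\epsilon^{-\omega}(t+\epsilon)$ for $t\ge0$, Assumption~\ref{A5} implies, for all
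bounded $f$,
\begin{equation}\label{bal}
\cL(f^{[k]})\le2c_\omega\epsilon^{-\omega}\big(\cL(f)+\epsilon\big),\qquad k\in\{-2,4\}.
\end{equation}

\emph{Unclipped case.} Take $\vartheta=\epsilon^\omega/(3c_\omega)$ and $\widetilde R=6R/\vartheta$. Consider
the functions $V(y,f(x))-V(y,f_\rho(x))$ with $f\in B_{\widetilde R}$. By Assumptions \ref{A1}, \ref{A2}
and \ref{A4}, they satisfy the hypotheses of Lemma~\ref{conc} with
$v=C\widetilde R^{2+q-\tau}\epsilon^\tau$ and $A=C\widetilde R^{q+1}$. Moreover,
\[
A^\zeta v^{1-\zeta/2}\epsilon^{-2}=C\widetilde R^{D+q(1+\zeta/2)}\epsilon^{-D}\le Cm_0 .
\]
So with confidence $1-\delta$ we have $|\cL_\z-\cL|\le\frac12\cL+\epsilon$ on $B_{\widetilde R}$, which gives
\eqref{ev1}. For $f\in B_{4R/\vartheta}$ we have $f^*\in B_{\widetilde R}$. By \eqref{combo}, \eqref{bal} and
convexity, $\cL(f^*)\le\frac13\cL(f)+2\epsilon$. Hence
\[
\cL_\z(f^*)\le\tfrac12\cL(f)+4\epsilon\le\cL_\z(f)+5\epsilon .
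\]

\emph{Clipped case.} Write $\bar f^{[k]}=f_\rho+k(\bar f-f_\rho)$ and
$\mathcal O(f)=\cE_\z(f)-\cE_\z(\bar f)$. By \eqref{exact}, clipping does not increase the loss at any
point, so $\mathcal O(f)\ge0$. For $|a|>M$ and $k\in\{-2,4\}$, the derivative of
$a\mapsto V(y,f_\rho(x)+k(a-f_\rho(x)))$ is at most $4c_q(1+7^q)|a|^q\le C_1|V'_-(y,a)|$ in absolute value.
Integrating from $\bar f(x_j)$ to $f(x_j)$ and averaging over $j$ gives
\begin{equation}\label{over}
\cL_\z(f^{[k]})\le\cL_\z(\bar f^{[k]})+C_1\mathcal O(f).
\end{equation}
Take $\vartheta=\epsilon^\omega/(6c_\omega+C_1)$. For $k\in\{1,-2,4\}$ the functions $\bar f^{[k]}$ are
bounded by $7M$. By \eqref{varclip}, Lemma~\ref{conc} applies to their excess losses, for
$f\in B_{4R/\vartheta}$, with $v=C\epsilon^\tau$ and $A=CR/\vartheta$. So with confidence $1-\delta/2$ we have
$|\cL_\z-\cL|\le\frac12\cL+\epsilon$ at all these functions.

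Next, $\mathcal O(u)$ is an average of independent variables with values in $[0,CR_0^{q+1}]$ and mean at
most $\epsilon$. By Chernoff's bound, $\mathcal O(u)\le2\epsilon$ with confidence $1-\delta/2$. On the
intersection of the two events, \eqref{ev1} follows from $\cL_\z(f)=\cL_\z(\bar f)+\mathcal O(f)$.
Furthermore, by \eqref{over}, \eqref{bal} and $0\le\cL(\bar f)\le2\cL_\z(\bar f)+2\epsilon$,
\[
\cL_\z(f^{[k]})\le3c_\omega\epsilon^{-\omega}\big(2\cL_\z(\bar f)+3\epsilon\big)+\epsilon+C_1\mathcal O(f)
\le\vartheta^{-1}\big(\cL_\z(f)+2\epsilon\big).
\]
We apply this to $u$ and to $f$. By \eqref{combo}, the convexity of $\cL_\z$ and $\cL_\z(f)\ge-\epsilon$,
\[
\cL_\z(f^*)\le5\epsilon+\tfrac72\epsilon+\tfrac12\big(\cL_\z(f)+2\epsilon\big)\le\cL_\z(f)+10\epsilon .\qedhere
\]
\end{proof}

\subsection{Deriving the Finite Sample Bounds}

\begin{proof}[Proof of Theorems \ref{thmA}, \ref{thmB} and \ref{thmC}]
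\emph{Step 1: The mollified loss.} By convexity and \eqref{holder},
\[
0\le V(y,a+t)+V(y,a-t)-2V(y,a)\le L_\nu|t|^{1+\nu}.
\]
So the loss \eqref{moll} satisfies $0\le\widetilde V-V\le\epsilon$. It is convex, and its derivative
$(V(y,a+h)-V(y,a-h))/(2h)$ is Lipschitz with constant $L_\nu h^{\nu-1}$. In all three theorems,
therefore, $\cE_\z\le F\le\cE_\z+\epsilon$.

\emph{Step 2: The excess risk.} Assume \eqref{ref}, let $\sigma=\epsilon/R_0$, and work on the event of
Lemma~\ref{event}. Since $\sigma R=11\epsilon$, inequality \eqref{ev2} implies \eqref{refl}. By
Proposition~\ref{reflect}, the iterates exist and lie in $B_{3R/\vartheta}$. Lemma~\ref{cert} gives
$F(f_T)\le F(u)+\epsilon$, so $\cL_\z(f_T)\le7\epsilon$. By \eqref{ev1},
\begin{equation}\label{final}
\cL(\hat f_T)\le16\epsilon,\qquad F(u)-F(f_T)\le7\epsilon\le\sigma R .
\end{equation}

\emph{Step 3: The reference function.} Let $u$ attain $\mathcal D(\lambda)$ for
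$\lambda=(\epsilon/c_\beta)^{1/\beta}$. Then \eqref{ref} holds with
\[
R_0=(\epsilon/\lambda)^{1/2}=c_\beta^{\frac1{2\beta}}\epsilon^{-\frac{1-\beta}{2\beta}},
\]
and $\epsilon/R_0$ is the threshold in \eqref{choice}. Since $R_0\epsilon^{-\omega}=C\epsilon^{-\mu}$, we have
$m_0\le C\epsilon^{-1/\alpha}$ in the unclipped case and $m_0\le C\epsilon^{-1/\alpha'}$ in the clipped case.
So \eqref{choice} implies the sample size condition of Lemma~\ref{event}. This proves the risk bounds.

\emph{Step 4: The stopping time.} In Theorems \ref{thmA} and \ref{thmB}, the growth condition gives
\[
\|\xi_t\|_m\le c_q\big(1+(3\kappa R/\vartheta)^q\big)\le G:=C\epsilon^{-q\mu}.
\]
Lemma~\ref{count0} with $r=(\sigma/G)^{2/(2+\zeta)}$ yields $T\preceq\epsilon^{-\gamma_0}$.

In Theorem~\ref{thmC} we have $\|g_1\|\le2\kappa c_q$, because $h\le1$. By \eqref{final},
Lemma~\ref{count1} applies with $L=L_\nu h^{\nu-1}+2\kappa c_q$. Since
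$LR/\sigma\le CR_0^2\epsilon^{-2/(1+\nu)}$, it yields $T\preceq\epsilon^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\epsilon=\cL(u)+\sigma(1+\|u\|)$ and $R_0=\epsilon/\sigma$. Then \eqref{ref} holds and
$m_0=\sigma^{-D}$, so Step 2 applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ball}]
Let $u$ and $R_0=\epsilon/\sigma$ be as in Step 3. The certifying subgradient $S^*\xi_s$ satisfies
$\la S^*\xi_s,f-f_s\ra\ge0$ for all $f\in\cV_s\cap B_{R_0}$. Taking for $f$ the projection of $u$ onto
$\cV_s$ gives \eqref{basic} for this $u$. Taking $f=f_{s-1}$ gives \eqref{coco}. We still have
$S^*\xi_s\in\cV_{s+1}$ and $\la S^*\xi_s,g_s\ra=\|g_s\|^2$. Hence Lemmas \ref{cert}, \ref{count0} and
\ref{count1} remain valid for this $u$.

The iterates now exist and lie in $B_{R_0}$ by construction. So Step 2 needs only \eqref{ev1} on
$B_{R_0}$. Its proof does not use Assumption~\ref{A5}, and it requires the sample size $m_0$ with
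$\omega=0$. Steps 3 and 4 are unchanged.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thmD}]
We draw the kernel at random. A few products cannot distinguish it from a singular kernel, for which
the target cannot be approximated.

\emph{Step 1: The problem.} Let $b>0$ be small, $d=\lfloor b^{-(1+\nu)\gamma}\rfloor$ and
$\eta=d^{-1/\zeta}$. Write points of $\R^d$ as $x=(x^{(1)},x')$, and let $|\cdot|$ be the Euclidean norm.
Let $X=\{\pm1\}\times\{x':|x'|^2\le4d\}$. Under $\rho$, the coordinate $x^{(1)}$ is a uniform sign, $x'$ is
an independent standard Gaussian vector conditioned on $|x'|^2\le4d$, and $y$ has law $Q_{bx^{(1)}}$.
Thus $f_\rho(x)=bx^{(1)}$.

Let $G$ be a $d\times p$ standard Gaussian matrix, with $p\in\{d-1,d\}$. Put $W=GG^\top$,
$P=\mathrm{diag}(d^{-1/2},1,\dots,1)$ and
\[
K(x,\tilde x)=\frac{\eta^2}{d}\,x^\top PWP\tilde x .
\]
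For $p=d$, call $W$ \emph{good} if its operator norm is at most $9d$ and $(W^{-1})_{11}\le100$. The first
condition has probability tending to one \cite{Ver}. Since $1/(W^{-1})_{11}$ has the $\chi^2_1$ law, the
second fails with probability at most $0.08$.

\emph{Step 2: The assumptions hold when $W$ is good.} We have $K(x,x)\le45d\eta^2\le45$. For every
sample, $SB_1$ is an ellipsoid of dimension at most $d$ whose squared semiaxes sum to at most
$45d\eta^2$. Sudakov's inequality gives $\log\cN(r)\le Cd(\eta/r)^2$. For $r\le\eta$ we also have
$\cN(r)\le\cN(\eta)(3\eta/r)^d$. Together these give, for all $r>0$,
\[
\log\cN(r)\le Cd(\eta/r)^\zeta=Cr^{-\zeta}.
\]
By the choice of $d$,
\[
\|f_\rho\|^2=b^2d^2\eta^{-2}(W^{-1})_{11}\le100\,b^{-(1+\nu)(1-\beta)/\beta}.
\]
Since $\cL(0)\le Cb^{1+\nu}$, it follows that
\[
\mathcal D(\lambda)\le\min\{\cL(0),\lambda\|f_\rho\|^2\}\le\cL(0)^{1-\beta}\|f_\rho\|^{2\beta}\lambda^\beta
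\le C\lambda^\beta .
\]
For $f\in B_R$ with $R\ge1$, condition \eqref{order} gives
$\int|f-f_\rho|^2d\rho\le CR\,\cL(f)\le CR^{2-\tau}\cL(f)^\tau$. As $V$ is Lipschitz, this implies
Assumption~\ref{A2}. Assumption~\ref{A5} holds with $\omega=0$ by \eqref{order} and Example~\ref{exa}.

\emph{Step 3: The two values of $p$ are hard to distinguish.} Consider an algorithm with $n\le d/4$
products. Condition on the sample and on its internal randomness, which are independent of $W$. A
query $\xi$ produces the function
\[
x\mapsto\eta^2d^{-1}x^\top PWv,\qquad v=\frac1m\sum_j\xi^jPx_j .
\]
We reveal the whole vector $Wv$. After orthogonalizing and padding, we may assume that the adaptively
chosen vectors $v_1,\dots,v_n$ are orthonormal.

Let $v$ be a unit vector and $\chi=|G^\top v|$. Decomposing the rows of $G$ along $G^\top v/\chi$ and its
orthogonal complement gives
\[
W=(\chi v+\varphi)(\chi v+\varphi)^\top+W' .
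\]
Here $\chi^2$ has the $\chi_p^2$ law, $\varphi$ is standard Gaussian on $v^\perp$, and $W'$ is a Wishart
matrix on $v^\perp$ with $p-1$ degrees of freedom. The three are independent, and $W'v=0$. We apply this
decomposition to $v_1$, then to $W'$ and $v_2$, and so on. The answers are thus generated from
independent chi-square variables with $p,p-1,\dots,p-n+1$ degrees of freedom, by a random procedure
that does not depend on $p$.

Let $\Lambda$ be the logarithm of Euler's gamma function and $a=(k-1)/2>1$. The function
$\Lambda''(a)=\sum_{i\ge0}(a+i)^{-2}$ is decreasing and at most $1/(a-1)$, so
\[
\mathrm{KL}(\chi^2_{k-1}\,\|\,\chi^2_k)=\Lambda(a+\tfrac12)-\Lambda(a)-\tfrac12\Lambda'(a)\le\frac1{4(k-3)} .
\]
The total divergence is at most $n/(4(d-n-2))\le0.1$ for large $d$. By Pinsker's inequality, the laws of
the answers for $p=d-1$ and $p=d$ differ by less than $0.23$ in total variation.

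Let $E$ be the event that some vector $(1,w)$ with $|w|\le10$ is orthogonal to all the vectors $PWv_t$.
This event is determined by the answers. If $p=d-1$, then $W$ has a unit null vector $\theta$ that is
uniform on the sphere. We can take $(1,w)=P^{-1}\theta/(\sqrt d\,\theta_1)$ whenever
$\sqrt d\,|\theta_1|\ge0.1$. The density of $\sqrt d\,\theta_1$ is at most $(2\pi)^{-1/2}$, so $E$ has
probability at least $0.92$. Hence, for $p=d$ and large $d$, the probability that $E$ occurs and $W$ is
good is at least
\[
0.92-0.23-0.08-o(1)\ge\tfrac12 .
\]
By averaging, there is a fixed good $W$ for which $E$ has probability at least $1/2$ over the sample and
the randomness of the algorithm. We fix this $W$.

\emph{Step 4: The error on $E$.} On $E$, each $g_t(x)$ depends on $x$ only through $x'-x^{(1)}w$, and so
does the output. Let $\pi_\pm$ be the densities of this vector given $x^{(1)}=\pm1$. Without the
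conditioning on $|x'|^2\le4d$, we would have $\int\min\{\pi_+,\pi_-\}\ge2\Phi(-10)$, where $\Phi$ is the
normal distribution function. The conditioning changes this integral by $o(1)$. Every prediction is at
distance at least $b$ from one of $\pm b$, so \eqref{order} shows that the excess risk is at least
$c_1b^{1+\nu}$. Choosing $b=(\epsilon/c_1)^{1/(1+\nu)}$ gives $d/4\ge c\,\epsilon^{-\gamma}$, as required.

\emph{Step 5: The hinge loss.} Keep the inputs, take $\nu=0$ and let $\rho(1|x)=3/4$. Then $f_\rho=1$ and
$\cL(f)$ is comparable to $\int|f-1|\,d\rho$, which gives Assumptions \ref{A2} and \ref{A5}. Add
$\phi(x)\phi(\tilde x)$ to the kernel, where $\phi(x)=1-bx^{(1)}$. This known rank one term preserves
Assumptions \ref{A1} and \ref{A4} and does not affect Step 3. Comparing with $0$, $\phi$ and
$1=\phi+bx^{(1)}$ gives $\mathcal D(\lambda)\le C\lambda^\beta$, as in Step 2.

On $E$ the output is $a\phi$ plus a linear function of $x'-x^{(1)}w$, for some $a\in\R$, and its mean is
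$a$. If $a\le1/2$, its excess risk is at least a constant. If $a>1/2$, its error is a function of
$x'-x^{(1)}w$ minus $abx^{(1)}$, and Step 4 gives excess risk at least $cb$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fail}]
Use the linear kernel on $\R^3$ and let $y=1$ always. Give the points $(1,0,0)$, $(0,1,0)$ and $(-1,0,2)$
the masses $1-2/m$, $1/m$ and $1/m$. Then $f_\rho=1$ is represented by the vector $(1,1,1)$, so
$\mathcal D(\lambda)\le3\lambda$. The loss of $f_\rho$ vanishes and the space has dimension three, which
gives the other assumptions.

With probability $(1-2/m)^{m-1}\ge1/8$, the sample contains the second point exactly once and does not
contain the third. Then $g_1=-(m-1,1,0)/m$, and $f_2=a(m-1,1,0)$ for some $a\ge1$. Every subgradient has
the form $(-a_1,-a_2,0)$ with $a_1,a_2\ge0$, so $g_2\perp g_1$ forces $g_2=0$ and the iteration ends. We
have $\cL(f_1)=1$. The third point alone contributes $(1+a(m-1))/m\ge1$ to $\cL(f_2)$.
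\end{proof}

\section{Conclusions}

The regularizing property of conjugate gradients does not depend on the loss being quadratic. It
follows from the orthogonality of the subgradients and a rough symmetry of the risk. The same
orthogonality bounds the stopping time by covering numbers. For smooth or mollified losses, the
resulting number of kernel products is optimal.

Several questions remain open. We do not know whether the statistical exponents are sharp for
$\omega>0$, or whether the exponent \eqref{gamma} can be reached for nonsmooth losses without
mollification. Source conditions stronger than $f_\rho\in\HK$ are not covered. Finally, a bound on the
total arithmetic cost would require an analysis of inexact subspace minimization.

\end{document}
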